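# Patterning by small growth cycles on time-evolving manifolds: a sharp controllability threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A morphogen diffusing on a deforming surface keeps a trace of the deformation after every point has returned to its place, because growth and diffusion do not commute. We ask how much can be done with this trace when the deformation is small. The surface is a compact connected submanifold of $\mathbb R^d$ without boundary. The control is a smooth normal displacement that vanishes at the initial and final times. It is small in $C^{1,\omega}$ for a given concave modulus $\omega$, but it may be arbitrarily fast.

We prove a dichotomy. If $\int_0^1\omega(r)^2r^{-2}dr<\infty$, the signal stays close to the free heat flow in Wasserstein distance, uniformly in time. If the integral diverges and the dimension is at least two, one arbitrarily small cycle of any prescribed duration approximates any smooth Markov kernel. The kernel can even be an arbitrary continuous function of the diffusivity, over a compact interval of positive values. In particular, morphogens with distinct diffusivities can be steered approximately to unrelated patterns, without reactions or sources. This last conclusion also holds on curves. In the Hölder scale the threshold is $C^{1,1/2}$, and the endpoint is controllable.

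## INTRODUCTION

The cells of a developing organism read their position from the concentrations of morphogens. These concentrations are usually explained by sources and chemical reactions. The tissue that carries them is also changing shape, and this gives another way to act on them. Developmental Partial Differential Equations were introduced in [16] to describe the interaction of a shape with a signal diffusing on it. In that work, a source of signal was used to control the shape of a symmetric curve.

Rossi, Pouradier Duteil, Yakoby and Piccoli [17] then considered the following operation: deform the manifold, let the signal diffuse, and undo the deformation. The outcome differs from plain diffusion. They computed the leading term of the difference and interpreted it as a Lie bracket $[\Delta,v]$. In geometric control, the next step after computing a bracket is to find what is reachable. We therefore ask: *what can be done to a signal by small deformations that bring every point back to where it started?*

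The answer is "almost nothing" or "everything", according to the norm in which the deformation is small. For the norm of $C^{1,\omega}$, the deciding condition is

$$\int_0^1\frac{\omega(r)^2}{r^2}\,dr=\infty. \tag{1}$$

Let the manifold be compact, connected and without boundary, and let the speed of deformation be unconstrained.

- If (1) fails, the signal departs from the free heat flow by at most a constant times the size of the deformation, however long the deformation lasts (Theorem 4).
- If (1) holds and the dimension is at least two, arbitrarily small normal cycles approximate every smooth Markov kernel in every $C^\ell$ norm. One cycle does this for a whole compact interval of positive diffusivities, with any continuous dependence of the kernel on the diffusivity. On curves, the same holds for kernels that do not depend on the starting point (Theorem 13).

A kernel prescribes where the molecules from each starting point are sent. The second statement thus controls all initial data and all species at once. For $\omega(r)=r^\gamma$, condition (1) means $\gamma\le 1/2$. For $\omega(r)=r^{1/2}|\log r|^{-\gamma}$ near $0$, it again means $\gamma\le1/2$.

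It is known that oscillations can produce a mean drift. Jansons and Lythe [13] showed that a travelling wave gives diffusing particles a drift that depends on their diffusivity, and proposed this as a sorting mechanism. Duncan, Elliott, Pavliotis and Stuart [7] homogenized diffusion on rapidly fluctuating surfaces, including the parabolic scaling that we use. Chen and Safonov [6] showed that a bounded time-dependent density in a parabolic equation can destroy the Harnack and Hölder estimates. Huang and Kumagai [12] constructed ballistic walks among time-dependent conductances. These works do not determine a reachable set. The controllability results for Fokker–Planck equations in [8], [9] steer one density, with the drift itself as the control. To our knowledge, neither the control of kernels across diffusivities nor the criterion (1) for it has appeared before.

Several ideas in the proofs are borrowed. The exponent $1/2$ is familiar from Young integration [20] and from the generation of brackets by oscillating inputs [14]. Separating systems by approximation in their parameter is the method of ensemble control [1], [15]. Reaching diffeomorphisms first, and doing so in small time, is in the spirit of [2], [4]. The passage from diffeomorphisms to kernels follows the approach of Brenier and Gangbo [5]. The main additional difficulty is that, near the threshold, a single wave of admissible size moves almost nothing. We have to superpose an unbounded number of waves and control all their interactions.

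Section I sets up the model, and Section II proves rigidity. Section III introduces a scheme of ripples and computes the transport that it generates. Section IV deduces controllability. Section V works out the example of the unit circle.

## I. DESCRIPTION OF GROWTH CYCLES

This section defines the controls and their action on signals. Throughout, $M\subset\mathbb R^d$ is a smooth compact connected submanifold without boundary, of dimension $1\le m<d$. Its induced metric is $g_M$ and its Laplace–Beltrami operator is $\Delta$. Unless otherwise stated, integrals and densities refer to its volume.

We regard tensor fields as vector-valued functions, using the orthogonal projection of $\mathbb R^d$ onto $T_xM$. For such a function, let

$$\operatorname{osc}(a,r)=\sup\{|a(x)-a(y)|:\ |x-y|\le r\}.$$

### A. Diffusion on a displaced manifold

**Definition 1.** A *displacement* of duration $T$ is a smooth map $h:[0,T]\times M\to\mathbb R^d$ with $|dh_t|\le1/2$. It is a *cycle* if $h_t(x)$ is always orthogonal to $T_xM$, and $h_t=0$ for $t$ near $0$ and near $T$.

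**Definition 2.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The *size* of a displacement is

$$\|h\|_\omega=\sup_t\Big(\|h_t\|_{C^1}+\sup_{0<r\le1}\frac{\operatorname{osc}(dh_t,r)}{\omega(r)}\Big).$$

The maps $X_t=\mathrm{id}+h_t$ are immersions, and they are embeddings when the size is small. Let $g_t$ be the metric that $X_t$ induces on $M$.

In the model of [17], a signal on $X_t(M)$ is carried by the growth velocity $v=\partial_tX_t\circ X_t^{-1}$ while it diffuses intrinsically. We give it a diffusivity $\kappa>0$ and treat $v$ as an open-loop control. As in [17, Section II-A], the pull-back of the signal to $M$ is a probability measure $\mu_t$ satisfying

$$\frac{d}{dt}\int f\,d\mu_t=\kappa\int\Delta_{g_t}f\,d\mu_t,\qquad f\in C^\infty(M). \tag{2}$$

Hence $\int f\,d\mu_T=\int P^h_\kappa f\,d\mu_0$, where $P^h_\kappa f=u(0)$ and

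$$\partial_tu+\kappa\Delta_{g_t}u=0,\qquad u(T)=f. \tag{3}$$

The operator $P_\kappa^h$ is a Markov operator on $C(M)$: it is linear, positive and fixes constants. It has a smooth kernel $k^h_\kappa(x,y)$, see [10]. The density of $\mu_T$ is $\int k^h_\kappa(x,\cdot)\,d\mu_0(x)$.

We will often use the following consequence of the maximum principle. Let $L_t$ be a smooth elliptic operator of second order without zeroth-order term, and let $P$ be its propagator, defined as in (3). Then every smooth $u$ with $u(T)=f$ satisfies

$$\|Pf-u(0)\|_\infty\le\int_0^T\|\partial_tu+L_tu\|_\infty\,dt. \tag{4}$$

### B. Expansion of the Laplace–Beltrami operator

Fix a smooth reference metric $g$ and write $G=g^{-1}g_t=\mathrm{Id}+2E$. Using the gradient and divergence of $g$, we have

$$\Delta_{g_t}u=(1+\alpha)\operatorname{div}\big((\mathrm{Id}+\beta)\nabla u\big), \tag{5}$$

where $1+\alpha=(\det G)^{-1/2}$ and $\mathrm{Id}+\beta=(\det G)^{1/2}G^{-1}$. Thus

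$$\alpha=-\operatorname{Tr}E+O(|E|^2),\qquad \beta=(\operatorname{Tr}E)\,\mathrm{Id}-2E+O(|E|^2). \tag{6}$$

The part of (5) that is linear in $E$ is

$$\langle\nabla\operatorname{Tr}E,\nabla u\rangle-2\operatorname{div}(E\nabla u), \tag{7}$$

which is the bracket of [17] acting on test functions.

Formula (5) has one multiplication before a derivative and one after it. We share the derivative equally between them, and work with regularities $1/2$ and $-1/2$. The matching norm for the coefficients is

$$\|a\|_*=\|a\|_\infty+\Big(\int_0^1\frac{\operatorname{osc}(a,r)^2}{r^2}\,dr\Big)^{1/2}.$$

It is dominated by the $C^1$ norm, and

$$\|ab\|_*\le\|a\|_\infty\|b\|_*+\|a\|_*\|b\|_\infty. \tag{8}$$

For $1<p<\infty$, let $B^s_p$ be the Besov space $B^s_{p,2}(M)$, so that $B^s_2=H^s$. We recall some standard facts [19].

- The gradient and the divergence map $B^s_p$ to $B^{s-1}_p$.
- The space $B_p^{-1/2}$ is the dual of $B^{1/2}_{p'}$.
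- The space $B_p^{1/2}$ contains the Lipschitz functions, and it embeds in $C(M)$ if $p>2m$.
- After localization to charts, and for any fixed $r_0>0$, an equivalent norm on $B_p^{1/2}$ is
$$\|u\|_{L^p}+\Big(\int_{|z|<r_0}\frac{\|u(\cdot+z)-u\|_{L^p}^2}{|z|^{m+1}}\,dz\Big)^{1/2}.$$

**Lemma 3.** *There is $C=C(M,p)$ such that*

$$\|au\|_{B_p^{1/2}}\le C\big(\|a\|_\infty\|u\|_{B_p^{1/2}}+\|a\|_*\|u\|_{L^p}\big),$$

$$\|au\|_{B_p^{\pm1/2}}\le C\|a\|_*\|u\|_{B_p^{\pm1/2}}.$$

*Proof.* In a chart, the increment of $au$ by $z$ has $L^p$ norm at most

$$\|a\|_\infty\|u(\cdot+z)-u\|_{L^p}+\operatorname{osc}(a,C|z|)\|u\|_{L^p}.$$

Integration in polar coordinates gives the first inequality. The second follows directly for the sign $+$, and by duality for the sign $-$. ∎

## II. RIGIDITY OF REGULAR DISPLACEMENTS

Here we show that, when (1) fails, the effect of the bracket cannot accumulate. We denote by $\mathcal W_1$ the Wasserstein distance of order one.

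**Theorem 4.** *Let $\omega$ be a modulus with $\int_0^1\omega(r)^2r^{-2}dr<\infty$. There is $C=C(M,\omega)$ such that*

$$\mathcal W_1\big(\mu_T,e^{\kappa T\Delta}\mu_0\big)\le C\|h\|_\omega$$

*for all $T,\kappa>0$, all displacements $h$ of duration $T$, and all initial probability measures $\mu_0$.*

*Proof.* Rescaling time does not change $\eta=\|h\|_\omega$, so we take $\kappa=1$. Since $\mathcal W_1$ is bounded, we may assume that $\eta$ is small. Fix $p>2m$, and write $\bar z$ for the mean of $z$ over $M$.

We first derive an estimate for the heat equation. Choose $\psi\in C_c^\infty(0,\infty)$ with $\sum_{j\in\mathbb Z}\psi(4^{-j}\cdot)=1$, and set $\Pi_j=\psi(-4^{-j}\Delta)$. By the spectral gap, $\Pi_j=0$ for $j$ below some $j_0$. We use two facts from [18]:

- $\|z-\bar z\|^2_{B^s_p}$ is comparable to $\sum_j4^{js}\|\Pi_jz\|_{L^p}^2$;
- $\|F(-4^{-j}\Delta)\|_{L^p\to L^p}\le C\|F\|_{C^{m+1}}$, uniformly in $j$, for $F$ supported in a fixed compact subset of $(0,\infty)$.

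The second fact gives $\|e^{t\Delta}\Pi_jz\|_{L^p}\le Ce^{-2c4^jt}\|\Pi_jz\|_{L^p}$ for some $c>0$. Put $c_0=c4^{j_0}$. If $\partial_tz=\Delta z+R$, Duhamel's formula yields

$$e^{c_0t}\|\Pi_jz(t)\|_{L^p}\le Ce^{-c4^jt}\|\Pi_jz(0)\|_{L^p}+C\int_0^te^{-c4^j(t-t')}e^{c_0t'}\|\Pi_jR(t')\|_{L^p}\,dt'.$$

By Young's inequality, both the supremum in time of the left side and $2^j$ times its $L^2$ norm in time are at most

$$C\big(\|\Pi_jz(0)\|_{L^p}+2^{-j}\|e^{c_0t}\Pi_jR\|_{L^2_tL^p}\big).$$

Multiply by $2^{j/2}$, square and sum. With

$$N(z)^2=\sup_{t\le T}\|z-\bar z\|^2_{B_p^{1/2}}+\int_0^Te^{2c_0t}\|z-\bar z\|^2_{B_p^{3/2}}\,dt,$$

we obtain, for a constant independent of $T$,

$$N(z)^2\le C\|z(0)-\bar z(0)\|^2_{B_p^{1/2}}+C\int_0^Te^{2c_0t}\|R\|^2_{B_p^{-1/2}}\,dt. \tag{9}$$

Now take $g=g_M$ in (5). The coefficients $\alpha,\beta$ are smooth functions of $(x,dh_t(x))$ that vanish when $dh_t(x)=0$. By the hypothesis on $\omega$,

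$$\|\alpha\|_*+\|\beta\|_*\le C\|dh_t\|_*\le C\eta.$$

Let $f$ be smooth with Lipschitz constant at most $1$, and reverse time in (3). Then $\partial_tu=\Delta u+R$ and $u(0)=f$, where

$$R=\operatorname{div}(\beta\nabla u)+\alpha\operatorname{div}\big((\mathrm{Id}+\beta)\nabla u\big).$$

Lemma 3 gives $\|R\|_{B_p^{-1/2}}\le C\eta\|u-\bar u\|_{B_p^{3/2}}$. Hence (9) gives $N(u)\le C+C\eta N(u)$. Since $u$ is smooth, $N(u)$ is finite, and so $N(u)\le C$ for small $\eta$.

Next apply (9) to $z=u-e^{t\Delta}f$, which has the same right side $R$ and vanishes initially. This gives $N(z)\le C\eta$. The mean of $z$ satisfies

$$|\bar z(T)|\le C\int_0^T\|R\|_{B_p^{-1/2}}\,dt\le C\eta N(u),$$

by the Cauchy–Schwarz inequality and the exponential weight. Therefore $\|P^h_1f-e^{T\Delta}f\|_\infty\le C\eta$. Kantorovich duality completes the proof. ∎

**Remark 5.** If the displacement preserves the volume element, then $\alpha=0$. The usual $L^2$ energy estimate then gives

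$$\|P^h_\kappa f-e^{\kappa T\Delta}f\|_{L^2}\le C\sup_t\|dh_t\|_\infty\|f\|_{L^2},$$

with no condition on $\omega$. Local expansion and contraction are therefore essential in what follows.

## III. TRANSPORT GENERATED BY RIPPLES

From now on, $\omega$ is a modulus satisfying (1). We construct displacements of vanishing size that produce a drift of order one.

### A. Choice of the frequencies

The first lemma distributes the required amplitude over many frequencies. Its proof uses the standard device of frequency envelopes.

**Lemma 6.** *Put $\lambda_j=2^j$. For every $n\ge1$ there are numbers $\delta_j\ge0$, $j\ge0$, with only finitely many nonzero, such that $\sum_j\delta_j^2\lambda_j=2$ and the function $\Omega_n(r)=\sum_j\delta_j\min(1,\lambda_jr)$ satisfies*

$$\Omega_n(r)\le\frac{\omega(r)}{n}\quad(0<r\le1),\qquad\int_0^1\frac{\Omega_n(r)^2}{r^2}\,dr\le C,$$

*where $C$ is an absolute constant.*

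*Proof.* Let $\omega_j=\omega(2^{-j})$ and $q_j=2^{j/2}\omega_j$. By (1), $\sum q_j^2=\infty$. Among the indices $0,\dots,N$, call $j$ a *peak* if $q_i\le2^{|i-j|/4}q_j$ for all $i\le N$.

Given $i$, let $j$ maximize $2^{-|i-j|/4}q_j$. By the triangle inequality $j$ is a peak, and $q_i\le2^{-|i-j|/4}q_j$. Consequently

$$\sum_{i\le N}q_i^2\le C\,\Sigma_N,\qquad\text{where }\Sigma_N=\sum_{j\text{ peak}}q_j^2,$$

and so $\Sigma_N\to\infty$. Two peaks $i<j$ satisfy

$$\omega_j\le2^{-(j-i)/4}\omega_i,\qquad 2^i\omega_i\le2^{-(j-i)/4}2^j\omega_j.$$

Split the sum $\sum_{j\text{ peak}}\omega_j\min(1,2^jr)$ according to whether $2^jr\ge1$. By these two inequalities, each part is at most a constant times its largest term. Every term is at most $\omega(r)$, by monotonicity and concavity.

Set $\delta_j=(2/\Sigma_N)^{1/2}\omega_j$ at the peaks and $\delta_j=0$ elsewhere. Then $\sum\delta_j^2\lambda_j=2$, and $\Omega_n\le\omega/n$ if $N$ is large.

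Finally, for $i\le j$,

$$\int_0^\infty\frac{\min(1,\lambda_ir)\min(1,\lambda_jr)}{r^2}\,dr=\lambda_i\Big(2+\log\frac{\lambda_j}{\lambda_i}\Big)\le C2^{-(j-i)/4}\sqrt{\lambda_i\lambda_j}.$$

Schur's test gives $\int_0^1\Omega_n^2r^{-2}dr\le C\sum\delta_j^2\lambda_j$. ∎

### B. An energy estimate

Our ripples will be small in the uniform norm, but only bounded in $\|\cdot\|_*$. This is enough for stability of the equation with respect to its data.

**Lemma 7.** *Fix a smooth metric $g$, a compact interval $I\subset(0,\infty)$, and $T,L>0$. There are $\eta,C>0$ with the following property. Let $g_t$ be a smooth family of metrics whose coefficients in (5) satisfy*

$$\|\alpha\|_\infty+\|\beta\|_\infty\le\eta,\qquad\|\alpha\|_*+\|\beta\|_*\le L$$

*at all times. Then, for every $\kappa\in I$ and every smooth $z$,*

$$\|z(0)\|^2_{H^{1/2}}\le C\|z(T)\|_{H^{1/2}}^2+C\int_0^T\|\partial_tz+\kappa\Delta_{g_t}z\|^2_{H^{-1/2}}\,dt.$$

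*Proof.* We work in $L^2(\mathrm{vol}_g)$. Let $\Lambda=(1-\Delta_g)^{1/2}$, $\|z\|_s=\|\Lambda^sz\|_{L^2}$, and $R=\partial_tz+\kappa\Delta_{g_t}z$. Then

$$-\frac12\frac d{dt}\|z\|_{1/2}^2=-\kappa\|z\|_{3/2}^2+\kappa\|z\|_{1/2}^2+\kappa\big\langle(\Delta_{g_t}-\Delta_g)z,\Lambda z\big\rangle-\langle R,\Lambda z\rangle.$$

By (5) and the first inequality of Lemma 3, for $\eta\le1$,

$$\begin{aligned}\big|\langle(\Delta_{g_t}-\Delta_g)z,\Lambda z\rangle\big|&\le C\|\beta\nabla z\|_{H^{1/2}}\|z\|_{3/2}+C\|(\mathrm{Id}+\beta)\nabla z\|_{H^{1/2}}\|\alpha\Lambda z\|_{H^{1/2}}\\&\le C\big(\eta\|z\|_{3/2}+L\|z\|_1\big)\big(\|z\|_{3/2}+L\|z\|_1\big).\end{aligned}$$

Since $\|z\|_1^2\le\|z\|_{1/2}\|z\|_{3/2}$, for small $\eta$ this is at most $\frac12\|z\|_{3/2}^2+C_L\|z\|_{1/2}^2$. Moreover $|\langle R,\Lambda z\rangle|\le\|R\|_{-1/2}\|z\|_{3/2}$. We absorb the terms in $\|z\|_{3/2}$ and apply Gronwall's inequality backward in time. ∎

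### C. The scheme and its limit

The scheme uses the following data:

- an open set $U\subset M$ carrying a smooth unit normal field $\nu$;
- a phase $\phi\in C^\infty(M)$ with $|\nabla\phi|_{g_M}=1$ on $U$;
- an amplitude $a\in C_c^\infty(U)$, and a cutoff $\zeta\in C_c^\infty(U)$ equal to $1$ near $\operatorname{supp}a$;
- a real number $\sigma\ne0$ and a duration $T>0$.

> **SCHEME $\mathbb W$**
>
> Take $s>0$ small and then $n$ large. Let $\delta_j$ be given by Lemma 6, and put $\theta_j=\lambda_j\phi(x)+\sigma\lambda_j^2t$.
>
> 1. Tilt the manifold by $h^s=s\,\zeta\phi\,\nu$. Call the resulting metric $g^s$.
> 2. Add travelling ripples, by setting $h^{s,n}=h^s+w$ with
> $$w=\frac as\Big(\sum_j\frac{\delta_j}{\lambda_j}\sin\theta_j\Big)\nu.$$
> 3. Close the cycle, by multiplying $h^{s,n}$ by a function in $C_c^\infty(0,T)$ that takes values in $[0,1]$ and equals $1$ outside a set of small measure.

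The tilt makes the metric depend linearly on the slope of a normal ripple. For this reason no assumption on the curvature of $M$ is needed. We analyze Steps 1 and 2 now, and Step 3 in Lemma 10.

**Proposition 8.** *Fix a small $s>0$ and a compact interval $I\subset(0,\infty)$. Let $\xi$ be the gradient of $\phi$ for $g^s$, let $\rho=g^s(\xi,\xi)$, and define the vector field*

$$b^s_\kappa=\frac{\sigma\kappa^2\rho^3}{\kappa^2\rho^2+\sigma^2}\,a^2\xi.$$

*As $n\to\infty$, we have $\|h^{s,n}-h^s\|_\omega\to0$ and, for every smooth $f$,*

$$\sup_{\kappa\in I}\big\|P_\kappa^{h^{s,n}}f-e^{T(\kappa\Delta_{g^s}+b^s_\kappa)}f\big\|_{H^{1/2}}\to0.$$

*Proof.* The reference metric is $g=g^s$. All estimates are uniform in $n$, $t$ and $\kappa$, and may depend on $s$. Put $\varepsilon_n=\sum_j\delta_j=\Omega_n(1)$, which tends to $0$. For $i=0,1$, let

$$\mathcal C_i=\sum_j\delta_j\lambda_j^i\cos\theta_j,\qquad\mathcal S_i=\sum_j\delta_j\lambda_j^i\sin\theta_j.$$

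Then $\nabla\mathcal C_0=-\mathcal S_1\xi$ and $\nabla\mathcal S_0=\mathcal C_1\xi$.

*Step 1: orders of magnitude.* Call a sequence of fields *small* if its uniform norm is $O(\varepsilon_n)$ and its norm $\|\cdot\|_*$ is $O(1)$. Call it *negligible* if its norm $\|\cdot\|_*$ is $O(\varepsilon_n)$. We write $\mathcal N$ for any negligible term.

Both classes are preserved under multiplication by fixed smooth fields. By (8), a product of two small fields is negligible. By Taylor's formula and (8), a smooth function of $x$ and of a small field therefore equals its first-order expansion in that field, plus $\mathcal N$.

The oscillations of $\mathcal C_0$ and $\mathcal S_0$ are at most $C\Omega_n(r)$. Both are thus small, by Lemma 6.

We write $\approx$ for equality up to $O(\varepsilon_n)$ in $H^{-1/2}$. Then $\operatorname{div}\mathcal N\approx0$, and any function that is uniformly $O(\varepsilon_n)$ is $\approx0$. By Lemma 3, the relation $\approx$ is preserved under multiplication by a small function.

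*Step 2: the metric.* We have

$$dw=s^{-1}a\,\mathcal C_0\,\nu\otimes d\phi+(\text{a field of }C^1\text{ norm }O(\varepsilon_n)).$$

Thus $dw$ is small. Since $\varepsilon_nr\le\Omega_n(r)$ for $r\le1$, we also have $\operatorname{osc}(dw,r)\le C\Omega_n(r)\le C\omega(r)/n$. This proves that $\|w\|_\omega\to0$.

Near $\operatorname{supp}a$, the tilted embedding $Y=\mathrm{id}+h^s$ satisfies $\nu\cdot dY=s\,d\phi$. The metric induced by $Y+w$ is therefore

$$g_t=g+2a\,\mathcal C_0\,d\phi\otimes d\phi+\mathcal N.$$

By (6),

$$\alpha=-a\rho\,\mathcal C_0+\mathcal N,\qquad\beta=a\,\mathcal C_0(\rho\,\mathrm{Id}-2\xi\otimes d\phi)+\mathcal N. \tag{10}$$

In particular, Lemma 7 applies for all large $n$, with a single constant.

*Step 3: the corrector.* Let $u$ solve $\partial_tu+\kappa\Delta_gu+b^s_\kappa u=0$ with $u(T)=f$. It is smooth in $(\kappa,t,x)$. Define

$$A_0=a\langle\xi,\nabla u\rangle,\qquad A_1=\frac{\kappa^2\rho^2A_0}{\kappa^2\rho^2+\sigma^2},\qquad A_2=\frac{\kappa\rho\sigma A_0}{\kappa^2\rho^2+\sigma^2}.$$

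These functions satisfy

$$\kappa\rho A_2=\sigma A_1,\qquad\kappa\rho(A_0-A_1)=\sigma A_2,\qquad\sigma a\rho A_1=b^s_\kappa u. \tag{11}$$

Set

$$\chi=\sum_j\frac{\delta_j}{\lambda_j}\big(A_1\sin\theta_j+A_2\cos\theta_j\big).$$

Then $\|\chi\|_{C^1(M)}=O(\varepsilon_n)$, and $\nabla\chi=(A_1\mathcal C_0-A_2\mathcal S_0)\xi+\mathcal N$ is small. By (10),

$$(\mathrm{Id}+\beta)\nabla(u+\chi)=\nabla u+F+\mathcal N,$$

where

$$F=\mathcal C_0(a\rho\nabla u-2A_0\xi)+(A_1\mathcal C_0-A_2\mathcal S_0)\xi.$$

The field $F$ is small, so $\operatorname{div}F$ is bounded in $H^{-1/2}$. Lemma 3 then gives $\mathcal N\operatorname{div}F\approx0$. It follows from (5) and (10) that

$$\Delta_{g_t}(u+\chi)\approx\Delta_gu+(1-a\rho\,\mathcal C_0)\operatorname{div}F.$$

In $\operatorname{div}F$ and $\partial_t\chi$, the terms in which the derivative does not fall on a phase $\theta_j$ are uniformly $O(\varepsilon_n)$. Using (11), we find

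$$\kappa\operatorname{div}F\approx\kappa\rho\big((A_0-A_1)\mathcal S_1-A_2\mathcal C_1\big)=-\sigma(A_1\mathcal C_1-A_2\mathcal S_1)\approx-\partial_t\chi.$$

The terms that are linear in the ripples therefore cancel. The equation for $u$ and the last identity in (11) leave

$$(\partial_t+\kappa\Delta_{g_t})(u+\chi)\approx\sigma a\rho\big(A_1(\mathcal C_0\mathcal C_1-1)-A_2\,\mathcal C_0\mathcal S_1\big). \tag{12}$$

*Step 4: interactions between the waves.* Because $\sum\delta_j^2\lambda_j=2$,

$$(\mathcal C_0\mathcal C_1-1)+\mathrm i\,\mathcal C_0\mathcal S_1=\frac12{\sum_{j,l,\pm}}'\,\delta_j\delta_l\lambda_l\,e^{\mathrm i(\theta_l\pm\theta_j)}=:\mathcal Q.$$

The prime excludes the terms with $j=l$ and the minus sign. In all remaining terms, $\lambda_l\le2|\lambda_l\pm\lambda_j|$. Define

$$V=\frac12{\sum_{j,l,\pm}}'\,\frac{\delta_j\delta_l\lambda_l}{\mathrm i(\lambda_l\pm\lambda_j)}\,e^{\mathrm i(\theta_l\pm\theta_j)}.$$

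Then $\nabla V=\mathcal Q\,\xi$ and $\|V\|_\infty\le C\varepsilon_n^2$. Furthermore,

$$\operatorname{osc}(V,r)\le C\sum_{j,l}\delta_j\delta_l\min\big(1,(\lambda_j+\lambda_l)r\big)\le2C\varepsilon_n\Omega_n(r).$$

So $V$ is negligible, regardless of the number of waves. Since $\rho>0$ on $U$, any fixed smooth $A$ supported in $\operatorname{supp}a$ satisfies

$$A\mathcal Q=\operatorname{div}(VA\xi/\rho)-V\operatorname{div}(A\xi/\rho)\approx0.$$

Taking real and imaginary parts shows that the right side of (12) is $\approx0$.

Finally, let $z$ be the difference between $u+\chi$ and the solution of (3). Then $z(T)=\chi(T)$, and Lemma 7 gives $\|z(0)\|_{H^{1/2}}=O(\varepsilon_n)$. The same bound holds for $\chi(0)$, which proves the proposition. ∎

As $s\to0$, the metric $g^s$ tends smoothly to $g_M$, and $b^s_\kappa$ tends smoothly to

$$b_\kappa=\frac{\sigma\kappa^2}{\kappa^2+\sigma^2}\,a^2\nabla\phi, \tag{13}$$

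where the gradient is now that of $g_M$. The parameter $\sigma$ selects how the drift depends on the diffusivity.

## IV. CONTROLLABILITY

This section passes from the drifts (13) to arbitrary kernels. We fix a compact interval $I\subset(0,\infty)$ and a point $\kappa_0\in I$.

### A. Reachable operators

Let $\mathbf K$ be the set of families $K=(K_\kappa)_{\kappa\in I}$ of Markov operators on $C(M)$ such that $\kappa\mapsto K_\kappa f$ is continuous for each $f$. Examples are $P^h$ and $H_\tau=(e^{\kappa\tau\Delta})_\kappa$. We say that $K^n\to K$

- *strongly* if $\sup_\kappa\|K^n_\kappa f-K_\kappa f\|_\infty\to0$ for all $f\in C(M)$;
- *weakly* if $\sup_\kappa\big|\int f_1\,(K^n_\kappa f-K_\kappa f)\big|\to0$ for all $f,f_1\in C(M)$.

Markov operators are contractions. Hence both convergences can be tested on smooth functions, and both are uniform on compact sets of test functions. It follows that strong convergence is metrizable and that composition is strongly continuous.

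For $\tau>0$, the heat kernels at times $\kappa\tau$, with arbitrary base points, form a compact subset of $C(M)$. Using them as $f_1$ shows that

$$K^n\to K\text{ weakly}\quad\Longrightarrow\quad H_\tau K^n\to H_\tau K\text{ strongly}. \tag{14}$$

**Definition 9.** For $T\ge0$, the set $\mathcal R(T)$ consists of the strong limits in $\mathbf K$ of sequences $P^{h^n}$, where the $h^n$ are cycles with durations tending to $T$ and with $\|h^n\|_\omega\to0$.

**Lemma 10.** *The following hold.*

1. *$H_T\in\mathcal R(T)$, and $\mathcal R(T)\mathcal R(T')\subset\mathcal R(T+T')$.*
2. *If $K^n\in\mathcal R(T_n)$, $T_n\to T$, and $K^n\to K\in\mathbf K$ weakly, then $K\in\mathcal R(T)$.*
3. *For $b$ as in (13) and $T>0$, the family $(e^{T(\kappa\Delta+b_\kappa)})_\kappa$ belongs to $\mathcal R(T)$.*

*Proof.* The zero cycle gives $H_T$. Performing $h$ and then $h'$ gives a cycle with propagator $P^hP^{h'}$, whose size is the larger of the two sizes. This proves 1.

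For strong limits, 2 follows by a diagonal argument. For weak limits, (14) then gives $H_\tau K\in\mathcal R(T+\tau)$, and we let $\tau\to0$.

For 3, fix $s$ and $n$. Step 3 of Scheme $\mathbb W$ does not increase the size. It changes the coefficients of (3) by a bounded amount, on a set of times of arbitrarily small measure. By (4), $P^{h^{s,n}}$ is thus a strong limit of propagators of cycles of size at most $\|h^{s,n}\|_\omega$.

Let $K^s$ be the limit in Proposition 8, and let $K$ be the family in the statement. By (4), $K^s\to K$ strongly as $s\to0$. Letting first $n\to\infty$, then $s\to0$, and then $\tau\to0$, we have the strong limits

$$H_\tau P^{h^{s,n}}\to H_\tau K^s\to H_\tau K\to K.$$

By concavity, $\omega(r)\ge\omega(1)r$ for $r\le1$, so $\|h^s\|_\omega\le Cs$. The sizes therefore tend to zero in the same iterated limit. A diagonal sequence proves 3. ∎

### B. From drifts to diffeomorphisms

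For a family of maps $\Phi_\kappa:M\to M$, we write $\Phi^*$ for the family of operators $f\mapsto f\circ\Phi_\kappa$. Let $\mathrm{Diff}_0(M)$ be the group of diffeomorphisms that are smoothly isotopic to the identity.

**Lemma 11.** *If $\Phi_\kappa\in\mathrm{Diff}_0(M)$ depends smoothly on $\kappa\in I$, then $\Phi^*\in\mathcal R(0)$.*

*Proof.* For a smooth family $Z=(Z_\kappa)$ of vector fields, let $e^{tZ}$ denote composition with its flow at time $t$. Let $\mathfrak g$ be the set of $Z$ such that $e^{tZ}\in\mathcal R(0)$ for all real $t$.

By Lemma 10 and the Lie–Trotter formula for flows, $\mathfrak g$ is a vector space. By Gronwall's inequality, it contains every smooth family that is a uniform limit of its elements.

We claim that $\mathfrak g$ contains the fields (13). Replace $a$ by $a\sqrt{|t|/\tau}$, and change the sign of $\sigma$ if $t<0$. Lemma 10 gives $(e^{\tau\kappa\Delta+tb_\kappa})_\kappa\in\mathcal R(\tau)$. By (4), applied to a solution of the transport equation, this family tends strongly to $e^{tb}$ as $\tau\to0$. The claim follows.

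Next, the fields $a^2\nabla\phi$ span all smooth vector fields. Indeed, near any point there is a unit normal field, and the distances to $m$ suitable nearby points have unit gradients that form a frame. Every function in $C_c^\infty(U)$ is a difference of two squares of such functions. A partition of unity then gives the assertion.

Finally, the functions $\kappa^2/(\kappa^2+\sigma^2)$ span a dense subspace of $C(I)$. To see this, suppose that a signed measure annihilates all of them. Expanding in $\sigma^{-2}$ shows that it annihilates $\kappa^{2j}$ for every $j\ge1$. Since $I\subset(0,\infty)$, it vanishes by the Weierstrass theorem.

Finite sums $\sum_i\gamma_i(\kappa)Z_i(x)$ are uniformly dense among families of vector fields. We conclude that $\mathfrak g$ contains every smooth family.

Now let $\Theta_t$ be an isotopy from the identity to $\Phi_{\kappa_0}$. Then

$$\Phi_{\kappa_0+t(\kappa-\kappa_0)}\circ\Phi_{\kappa_0}^{-1}\circ\Theta_t$$

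joins the identity to $\Phi_\kappa$, smoothly in $(t,\kappa)$. Freeze its generating vector field on short time intervals. This approximates $\Phi_\kappa$, uniformly in $(\kappa,x)$, by finite compositions of flows of elements of $\mathfrak g$. Lemma 10 completes the proof. ∎

### C. From diffeomorphisms to kernels

**Lemma 12.** *Let $T>0$. If $m\ge2$, then $\mathcal R(T)=\mathbf K$. If $m=1$, then $\mathcal R(T)$ contains every family $K_\kappa f=\int f\varrho_\kappa$, where the $\varrho_\kappa$ are probability densities and $\varrho$ is continuous on $I\times M$.*

*Proof.* Given $\eta>0$, choose finitely many disjoint closed sets $Q_i$ of diameter less than $\eta$ that cover $M$ up to volume $\eta$. We take each $Q_i$ to be a cube in a chart in which the volume is Lebesgue measure. Such charts are obtained by integrating the volume density along one coordinate.

*Step 1: $\mathcal R(0)=\mathbf K$ when $m\ge2$.* Let $K\in\mathbf K$ and pick points $x_i\in Q_i$. Take a finite partition of unity $(\psi_l)$, with $\psi_l$ supported within distance $\eta$ of a point $y_l\in M$. Choose smooth positive functions $\pi_{il}$ on $I$ such that

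$$\sum_l\pi_{il}(\kappa)=1,\qquad\sum_l|\pi_{il}(\kappa)-K_\kappa\psi_l(x_i)|\le\eta.$$

Cut $Q_i$ into parallel slabs of relative thickness $\pi_{il}(\kappa)$. Shrink each slab about its center so that it keeps the fraction $1-\eta$ of its volume. This gives disjoint closed boxes $D_{il}(\kappa)$ that depend smoothly on $\kappa$.

The isotopy extension theorem [11, Chapter 8], with $\kappa$ as the time variable, gives a smooth family $\Psi_\kappa\in\mathrm{Diff}_0(M)$ with $\Psi_\kappa(D_{il}(\kappa_0))=D_{il}(\kappa)$.

There is also $\Theta\in\mathrm{Diff}_0(M)$ that sends each $D_{il}(\kappa_0)$ within distance $\eta$ of $y_l$. To construct it, first contract each box sufficiently toward its center. Then move the centers to distinct points near the corresponding $y_l$. The second move is possible because, on a connected manifold of dimension at least two, $\mathrm{Diff}_0(M)$ acts transitively on tuples of distinct points of any given length.

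Put $\Phi_\kappa=\Theta\circ\Psi_\kappa^{-1}$. For continuous $f$ and $f_1$, as $\eta\to0$,

$$\begin{aligned}\int f_1\,(f\circ\Phi_\kappa)&=\sum_{i,l}\operatorname{vol}(Q_i)\,\pi_{il}(\kappa)f_1(x_i)f(y_l)+o(1)\\&=\sum_i\operatorname{vol}(Q_i)f_1(x_i)K_\kappa f(x_i)+o(1)\\&=\int f_1\,K_\kappa f+o(1),\end{aligned}$$

uniformly in $\kappa$. Hence $\Phi^*\to K$ weakly, and $K\in\mathcal R(0)$ by Lemmas 10 and 11.

*Step 2: $\mathrm{Id}\in\mathcal R(T)$.* Let $Q_i'$ be the cube concentric with $Q_i$ that has the fraction $1-\eta$ of its volume. Take $\Theta\in\mathrm{Diff}_0(M)$ with $\Theta(Q_i)\subset Q_i'$ for all $i$. Then $(H_{T/n}\Theta^*)^n\in\mathcal R(T)$.

Let $0\le\chi_i\le1$ be smooth, supported in $Q_i$, and equal to $1$ near $Q_i'$. Since $\Delta\chi_i=0$ on $Q_i'$, Taylor's formula in time gives

$$e^{\kappa T\Delta/n}\chi_i\ge1-C_\eta n^{-2}\quad\text{on }Q_i'.$$

Consider the Markov chain that diffuses for time $T/n$ and then applies $\Theta$. Started in $Q_i'$, it is still in $Q_i'$ after $n$ steps with probability at least $1-C_\eta/n$. Therefore

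$$|(H_{T/n}\Theta^*)^nf-f|\le\operatorname{osc}(f,\eta)+2C_\eta\|f\|_\infty/n$$

outside a set of volume $O(\eta)$. Choose $n\ge C_\eta/\eta$ and let $\eta\to0$. The operators converge weakly to the identity, so $\mathrm{Id}\in\mathcal R(T)$.

It follows that $\mathcal R(0)\subset\mathcal R(T)$. Together with Step 1, this settles the case $m\ge2$.

*Step 3: the case $m=1$.* Here $M$ is diffeomorphic to a circle. By Lemma 10, we may assume that $\varrho$ is smooth and positive on $I\times M$.

Fix $y_0\in M$. There is a sequence in $\mathrm{Diff}_0(M)$ that converges to the constant map $y_0$ at all points but one. Hence the operator $K^0:f\mapsto f(y_0)$ belongs to $\mathcal R(0)$.

The operator $K^0H_T$ integrates $f$ against a positive density that is smooth in $(\kappa,y)$. Let $\Phi_\kappa$ be the orientation-preserving diffeomorphism that fixes $y_0$ and pushes this density to $\varrho_\kappa$. It is smooth in $\kappa$, and $K=K^0H_T\Phi^*\in\mathcal R(T)$. ∎

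We can now prove the main result.

**Theorem 13.** *Let $\omega$ be a modulus satisfying (1), and let $I\subset(0,\infty)$ be a compact interval. Let $\kappa\mapsto k_\kappa$ be a continuous map from $I$ to $C^\infty(M\times M)$ with*

$$k_\kappa\ge0,\qquad\int k_\kappa(x,y)\,dy=1.$$

*If $m=1$, assume in addition that $k_\kappa(x,y)$ does not depend on $x$. Then, for all $T,\varepsilon>0$ and $\ell\in\mathbb N$, there is a cycle $h$ of duration $T$ such that*

$$\|h\|_\omega<\varepsilon,\qquad\sup_{\kappa\in I}\|k^h_\kappa-k_\kappa\|_{C^\ell(M\times M)}<\varepsilon.$$

*Proof.* Let $K\in\mathbf K$ have the kernels $k_\kappa$. These form a compact subset of $C^\infty(M\times M)$. We can therefore fix $0<\tau<T/2$ such that

$$\sup_\kappa\big\|e^{\kappa\tau(\Delta_x+\Delta_y)}k_\kappa-k_\kappa\big\|_{C^\ell}<\varepsilon/2.$$

By Lemma 12, there are cycles $h^n$ with durations $T_n\to T-2\tau$ and sizes tending to $0$, such that $P^{h^n}\to K$ strongly. Add a period of rest of length $\tau_n=(T-T_n)/2$ before and after $h^n$. The new cycle has duration exactly $T$. Its kernel is

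$$\int\Gamma_{\kappa\tau_n}(x,z)\,\big[P^{h^n}_\kappa\Gamma_{\kappa\tau_n}(\cdot,y)\big](z)\,dz,$$

where $\Gamma_t$ is the heat kernel of $M$.

Derivatives in $x$ and $y$ fall only on the two heat kernels. Since $\tau_n\to\tau>0$, their derivatives up to order $\ell$ range over a relatively compact subset of $C(M)$. Strong convergence thus implies that the displayed kernel tends to $e^{\kappa\tau(\Delta_x+\Delta_y)}k_\kappa$ in $C^\ell$, uniformly in $\kappa$. Any sufficiently large $n$ gives the required cycle. ∎

In particular, one can take $k_\kappa(x,y)=\varrho_\kappa(y)$ in any dimension. A single cycle then brings each species within $\varepsilon$ of its own pattern $\varrho_\kappa$, whatever the initial distributions were. If (1) fails, Theorem 4 shows that small cycles cannot even move a uniform signal appreciably. Hence (1) is necessary and sufficient for this controllability property.

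Over short times, the control of patterns persists in the presence of reactions.

**Corollary 14.** *Assume (1). Consider $N$ signals $\mu^i_t=c^i_t\,\mathrm{vol}_{g_t}$ with pairwise distinct diffusivities $\kappa_i>0$. Add the source $F_i(c_t^1,\dots,c_t^N)\,\mathrm{vol}_{g_t}$ to the equation (2) of the $i$-th signal, where $F:\mathbb R^N\to\mathbb R^N$ is globally Lipschitz. Let $c_0^i$ and $\varrho^i$ be probability densities, and let $\varepsilon>0$. For every sufficiently small $T>0$, there is a cycle of duration $T$ with $\|h\|_\omega<\varepsilon$ for which the mild solution satisfies*

$$\|c_T^i-\varrho^i\|_{L^1}<\varepsilon\quad\text{for all }i.$$

*Proof.* The evolution (2) is a contraction in total variation. The sources have total variation at most $C(1+\sum_i\|\mu_t^i\|_{TV})$, with $C$ independent of $h$. By Duhamel's formula and Gronwall's inequality, they change the final densities by $O(T)$ in $L^1$, uniformly in $h$.

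It remains to treat $F=0$. Approximate each $\varrho^i$ in $L^1$ by a smooth probability density. Interpolate these densities piecewise linearly in $\kappa$, and apply Theorem 13. ∎

## V. THE EXAMPLE OF THE UNIT CIRCLE

We close with two computations on the unit circle, parametrized by the angle $x$.

The first relates the drift (13) to iterated brackets. For a normal growth field $f\nu$, with $\nu$ the outer normal, the bracket (7) is $B_f=-2f\partial_x^2-f'\partial_x$. Expanding the products gives

$$[B_{\sin\lambda x},B_{\cos\lambda x}]=\lambda^3\partial_x-8\lambda\partial_x^3.$$

At high frequency, the commutator of two brackets is thus dominated by a transport term.

This gives a formal check of (13), which is not used in the proofs. For a strain $\delta\cos(\lambda x+\sigma\lambda^2t)$ with large $\sigma$, second-order averaging multiplies the commutator by $\kappa^2\delta^2/(2\sigma\lambda^2)$. With $\delta^2\lambda=2$ and $\lambda\to\infty$, the result is $(\kappa^2/\sigma)\partial_x$. This is the leading term of (13) for large $\sigma$.

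The second computation shows that Theorem 13 cannot hold for all kernels when $m=1$. By Sturm's theorem [3], the number of zeros of a nontrivial solution of a smooth linear parabolic equation on the circle does not increase under the evolution. Thus $P^h_\kappa\cos$ has at most two zeros, for every displacement $h$. The Markov kernel

$$k(x,y)=\frac{1+\cos2x\,\cos y}{2\pi}$$

sends $\cos y$ to $\frac12\cos2x$. Every continuous function at uniform distance less than $1/2$ from $\frac12\cos 2x$ has at least four zeros. Hence $k$ cannot be approximated, even by displacements of large size.

## CONCLUSION

We have determined when the non-commutativity of growth and diffusion gives control through small cycles. If $\int_0^1\omega(r)^2r^{-2}dr$ is finite, its effect is bounded by a constant times the size of the deformation, for all time. If the integral diverges, small normal cycles approximately produce independent patterns for different diffusivities. In dimension at least two, they approximate all smooth Markov kernels.

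The controllability obtained here is approximate. The controls are open-loop, and their speed is not bounded as the accuracy increases. It remains to find the reachable set under a bound on the speed, to describe all reachable kernels on curves, and to decide whether a feedback law $v[\mu]$ can generate such cycles.
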